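# The optimal learning rate is a step function of the self-regularization constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning method is self-regularized, in the sense of Schölpple, Liu and Steinwart, if its predictors have essentially at most $C_{\rm mul}$ times the smallest norm that achieves the same empirical risk. Existing guarantees treat $C_{\rm mul}$ as a cost. We ask whether a larger constant permits faster learning. For least squares regression over Banach spaces with entropy numbers of order $i^{-1/(2\gamma)}$, $\gamma>1$, we determine the best exponent that a given constant allows. It is a step function of $C_{\rm mul}$ with infinitely many steps, whose jumps lie among $2,2^{1/2},2^{1/3},\dots$. It rises from the Birgé–Massart exponent at $C_{\rm mul}=1$ to the minimax exponent. Away from the jumps, the upper and lower bounds match up to constant factors. The steps are caused by asymmetric noise. We also construct a distribution-independent equivalent norm of distortion $2+\delta$ in which empirical risk minimization attains the minimax rate up to logarithms. For $\gamma>2$ the number $2$ is optimal.

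## 1 Introduction

Given a Banach space $F$ of functions and a data set $D=((x_1,y_1),\dots,(x_n,y_n))$, regularized empirical risk minimization (RERM) computes
$$
f_{D,\lambda}\in\operatorname*{argmin}_{f\in F}\ \lambda\|f\|_F^p+\mathcal R_D(f),\qquad \mathcal R_D(f):=\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2 .
$$
No function with the same empirical risk has a smaller norm. Schölpple, Liu and Steinwart [11] showed that an approximate form of this property,
$$
\|f_{D,t}\|_F\le C_{\rm add}+C_{\rm mul}\inf\{\|f\|_F:\mathcal R_D(f)=\mathcal R_D(f_{D,t})\},\tag{1}
$$
holds for gradient descent, mirror descent and the proximal point algorithm, and that it suffices for a statistical analysis. They call such methods *self-regularized*. Their analysis compares the method with RERM, so its bounds get worse as $C_{\rm mul}$ grows.

A larger constant also admits more methods. We therefore ask: **how fast can the best method with a given constant $C_{\rm mul}$ learn?**

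Suppose that the entropy numbers of $F$ are $O(i^{-1/(2\gamma)})$ and, for the moment, that the regression function lies in $F$. For $\gamma<1$, every self-regularized method attains the minimax rate $n^{-1/(1+\gamma)}$ by [11, Theorem 9]. For $\gamma>1$, empirical risk minimization (ERM) is only guaranteed the slower rate $n^{-1/(2\gamma)}$ of Birgé and Massart [1]. This is the range we study.

Our main result is that the best rate which can be guaranteed in every such space is
$$
n^{-1/\max\{1+\gamma,\ (2-2^{-m})\gamma\}}\qquad\text{if}\qquad 2^{1/(m+1)}<C_{\rm mul}<2^{1/m},\quad m=0,1,2,\dots,
$$
where $2^{1/0}:=\infty$. For $\gamma=4$, for example, the exponent is $1/5$ above $2$, it is $1/6$ between $\sqrt2$ and $2$, it is $1/7$ between $2^{1/3}$ and $\sqrt2$, and it tends to $1/8$ as $C_{\rm mul}\to1$. A constant amount of slack in (1) can thus be worth a power of $n$.

Two further results explain the top step. Under symmetric noise, every $C_{\rm mul}>1$ reaches it. Under arbitrary bounded noise, it is reached up to logarithms by ordinary ERM over the balls of one fixed equivalent norm.

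Section 2 fixes notation and assumptions. Section 3 recalls self-regularization and introduces the largest method with a given constant. Section 4 states the results and compares them with earlier work. All proofs are in Section 5.

## 2 Preliminaries

**Risks.** Let $X$ be a measurable space and $\mathrm P$ a distribution on $X\times[-1,1]$ with regression function $f^*$. We write $\|\cdot\|_{\mathrm P}$ for the norm of $L_2(\mathrm P_X)$, so the excess least squares risk of $f$ is $\|f-f^*\|_{\mathrm P}^2$. The empirical inner product is $\langle f,h\rangle_n:=\frac1n\sum_i f(x_i)h(x_i)$, with norm $\|\cdot\|_n$. We use the same notation for the labels $y$ and the noise $\xi_i:=y_i-f^*(x_i)$. By $f^{\rm c}$ we denote $f$ clipped to $[-1,1]$. As in [11], the space of data sets carries the universally completed $\sigma$-algebra.

**Function spaces and complexity.** A reproducing kernel Banach space (RKBS) is a Banach space $F$ of functions with continuous point evaluations. Its closed unit ball is $B_F$. The entropy number $e_i(F)$ is the infimum of all $\varepsilon$ such that $2^{i-1}$ supremum-norm balls of radius $\varepsilon$, with centers in $B_F$, cover $B_F$.

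**Assumption (EN).** $F$ is a separable RKBS of measurable functions with $\|f\|_\infty\le\|f\|_F$. There are $a\ge1$ and $\gamma>1$ with $e_i(F)\le a\,i^{-1/(2\gamma)}$ for all $i\ge1$.

This is the assumption on $F$ in [11, Theorem 8], restricted to $\gamma>1$.

**Approximation.** For least squares, the approximation error bound of [11] takes the following form.

**Assumption (AE).** There are $\beta\in(0,1]$ and $c_\beta>0$ such that
$$
\inf_{f\in F}\bigl(\lambda\|f\|_F^2+\|f-f^*\|_{\mathrm P}^2\bigr)\le c_\beta\lambda^\beta,\qquad \lambda\in(0,1].
$$
If $f^*\in F$, this holds with $\beta=1$.

## 3 Self-regularization: Definition and the largest method

**Definition 1** ([11]). Let $T$ be a path-connected Polish space, $C_{\rm mul}\ge1$ and $C_{\rm add}\ge0$. A method $(D,t)\mapsto f_{D,t}$, $t\in T$, is *$(C_{\rm mul},C_{\rm add})$-self-regularized in $F$* if the following hold for all data sets.

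a) It takes values in $F$ and is jointly measurable.

b) The map $t\mapsto\mathcal R_D(f_{D,t})$ is continuous.

c) Some $t_0$ satisfies $\mathcal R_D(f_{D,t_0})\ge\mathcal R_D(0)$ and $\|f_{D,t_0}\|_F\le C_{\rm add}$.

d) We have $\inf_t\mathcal R_D(f_{D,t})=\inf_{f\in F}\mathcal R_D(f)$.

e) Inequality (1) holds for all $t$.

Given $D$ and the two constants, we call $f\in F$ *admissible* if (1) holds with $f$ in place of $f_{D,t}$. A self-regularized method produces only admissible functions. Conversely, a single method can produce all of them.

**Proposition 2.** *Let $F$ satisfy (EN) and let $C_{\rm mul}>1$. There is a $(C_{\rm mul},0)$-self-regularized method with $T=F$ such that $f_{D,t}=t$ whenever $t$ is admissible.*

We call it the *largest method*. Our question is therefore whether the admissible set contains a good predictor, and whether the data can identify one.

## 4 Statistical analysis: Optimal rates

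Fix $\beta$ and $c_\beta$. We say that a method *attains the exponent $\alpha$* if there are $K,\omega>0$ and measurable maps $D\mapsto t_D$, not depending on $\mathrm P$, such that
$$
\mathrm P^n\bigl(\|f_{D,t_D}-f^*\|_{\mathrm P}^2\le Kn^{-\alpha}\bigr)\ge1-\exp(-n^\omega)
$$
for all sufficiently large $n$, uniformly over all $\mathrm P$ satisfying (AE). Define
$$
\alpha_m:=\frac{\beta}{\gamma+\beta\max\{1,(1-2^{-m})\gamma\}},\qquad m=0,1,\dots,\infty .
$$
In particular, $\alpha_0=\beta/(\beta+\gamma)$ and $\alpha_\infty=\beta/(\gamma+\beta\gamma)$.

We first describe the mechanism informally. An accurate pilot estimator is easy to obtain from a net, but it need not be admissible, because a function of smaller norm may reach the same empirical risk by fitting noise. So we add to the pilot a function of small amplitude that also fits noise. This can fail if functions of larger amplitude fit noise $C_{\rm mul}$ times more efficiently per unit of norm. However, subtracting a net point from a function removes its amplitude and at most doubles its norm. Such gains in efficiency therefore multiply to at most $2$ across scales. If $C_{\rm mul}^{m+1}>2$, one of $m+1$ attempts must succeed.

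**Theorem 3.** *Let $F$ satisfy (EN), let $m\ge0$ be an integer, and let $C_{\rm mul}>2^{1/(m+1)}$. Then the largest $(C_{\rm mul},0)$-self-regularized method attains the exponent $\alpha_m$.*

The lower bound holds for all hyperparameters at once. It also allows an additive constant and clipping.

**Theorem 4.** *Let $\gamma>1$, $\beta\in(0,1]$, $C_{\rm add}\ge0$, and $1\le C_{\rm mul}<2^{1/m}$ for an integer $m\ge1$. Put*
$$
\alpha_m':=\frac{\beta}{\gamma+\beta(1-2^{-m})\gamma}.
$$
*There are a space $F$ satisfying (EN), constants $c_\beta,c>0$, and distributions $\mathrm P_n$ satisfying (AE), with regression functions $f_n^*$, such that the following holds. With probability tending to one over $D\sim \mathrm P_n^n$, every $(C_{\rm mul},C_{\rm add})$-self-regularized method in $F$ satisfies*
$$
\inf_{t\in T}\|f_{D,t}^{\rm c}-f^*_n\|_{\mathrm P_n}^2\ge c\,n^{-\alpha_m'} .
$$

Since $\alpha_m=\min\{\alpha_0,\alpha'_m\}$ and $\alpha_0$ is the minimax exponent, the two theorems match.

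**Corollary 5.** *Fix $\gamma>1$ and $\beta\in(0,1]$. Let $\alpha^*(C)$ be the supremum of all $\alpha$ such that, for every $F$ satisfying (EN) and every $c_\beta$, some $(C,0)$-self-regularized method attains $\alpha$. Then*
$$
\alpha^*(C)=\alpha_m\qquad\text{for }\ 2^{1/(m+1)}<C<2^{1/m},\quad m=0,1,2,\dots
$$
*In particular, $\alpha^*(C)$ equals the minimax exponent for $C>C^*$ and is smaller for $1<C<C^*$, where*
$$
C^*:=2^{1/(1+\lfloor\log_2(\gamma/(\gamma-1))\rfloor)} .
$$

Thus $C^*=2$ for $\gamma>2$, $C^*=\sqrt2$ for $4/3<\gamma\le2$, and $C^*\to1$ as $\gamma\downarrow1$.

The bottom of the staircase is available to every method. Theorem 4, applied with large $m$, shows that the next exponent cannot be improved for $C_{\rm mul}=1$.

**Proposition 6.** *Under (EN), every self-regularized method attains the exponent $\alpha_\infty$.*

The distributions in Theorem 4 have skewed noise. Some asymmetry is necessary.

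**Theorem 7.** *Let $F$ satisfy (EN) and let $C_{\rm mul}>1$. On the distributions for which $y-f^*(x)$ is conditionally symmetric given $x$, the largest $(C_{\rm mul},0)$-self-regularized method attains $\alpha_0$.*

Finally, the top step can be reached by explicit regularization after a change of norm.

**Theorem 8.** *Let $F$ satisfy (EN) and let $\delta\in(0,1]$. There is an equivalent norm on $F$, depending only on $F$ and $\delta$, whose unit ball satisfies $B_F\subset B'\subset(2+\delta)B_F$ and has the following property. For all $\beta,c_\beta$ there are $K,\omega>0$ and radii $R_n$ such that, for all large $n$ and all $\mathrm P$ satisfying (AE), with probability at least $1-\exp(-n^\omega)$, every $f\in R_nB'$ with $\mathcal R_D(f)\le\inf_{R_nB'}\mathcal R_D+1/n$ satisfies*
$$
\|f-f^*\|_{\mathrm P}^2\le K(\ln n)^4\,n^{-\beta/(\beta+\gamma)} .
$$

For $\gamma>2$, the factor $2+\delta$ cannot be replaced by any $C<2$. Indeed, an approximate minimizer of nearly minimal new norm would then be admissible in $F$ with a constant below $2$. This contradicts Theorem 4 with $m=1$.

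Let us compare these results with earlier work. For $\gamma>1$, the rates of [11] come from its Theorem 8. That theorem covers many losses, but for least squares its exponent is smaller than $\alpha_\infty$. The gap between ERM and the minimax rate goes back to [1], and estimators based on nets or aggregation close it [9, 15]. These works impose no condition such as (1).

In Gaussian fixed-design models, Chatterjee [3] described the error of ERM through a concave localized width function, and our function $G$ below is an empirical version of it. Kur, Putterman and Rakhlin [4] showed that suboptimality of ERM is due to bias. Prasadan and Neykov [8] characterized it by the variation of local widths, and gave pyramids as examples. Theorem 7 uses two ideas from these papers: local widths concentrate uniformly over a net, and in a symmetric set they are largest at the center. Our lower bound exploits the failure of the second fact for skewed noise.

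Neykov [6] modifies sign- and permutation-invariant constraints by sparse convexification, which is related in spirit to Theorem 8. The proof of that theorem imitates the renorming that makes a Schauder basis bimonotone. It also uses a logarithmic bound for convex hulls of nets of the kind introduced by Milman and Szarek [5], together with Maurey's sampling argument [7]. We know of no earlier result in which the exponent depends on how closely the norm is minimized.

| Result | Method | Exponent for $\gamma>1$ |
|---|---|---|
| [11, Thm. 8] | any self-regularized method | $\beta/((1+\gamma)(2+4\beta))$ |
| [1] | ERM, $\beta=1$ | $1/(2\gamma)$ |
| [9, 15] | nets or aggregation, $\beta=1$ | $1/(1+\gamma)$ |
| Prop. 6 | any self-regularized method | $\alpha_\infty$, optimal for $C_{\rm mul}=1$ |
| Cor. 5 | best method, $2^{1/(m+1)}<C_{\rm mul}<2^{1/m}$ | $\alpha_m$, optimal |
| Thm. 7 | best method, $C_{\rm mul}>1$, symmetric noise | $\alpha_0$ |
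| Thm. 8 | ERM in a $(2+\delta)$-equivalent norm | $\alpha_0$, up to logarithms |

We do not determine $\alpha^*$ at the jumps themselves, where it lies between the two neighboring values. Our constructions use nets and are not claimed to be efficient. Also, Theorem 3 concerns the best method with a given constant, so it does not assert that gradient or mirror descent attains $\alpha_m$.

## 5 Proofs

### 5.1 Proofs for Section 3 – The largest method

*Proof of Proposition 2.* Choose finite-dimensional subspaces $F_1\subset F_2\subset\dots$ with dense union. Let $\mu(D,t)$ be the infimum of $\|f\|_F$ subject to $\mathcal R_D(f)=\mathcal R_D(t)$, and let $\mu_l(D,t)$ be the same infimum over $F_l$.

Evaluation at $x_1,\dots,x_n$ has finite rank, so it has a linear right inverse with values in some $F_l$. Hence every $f\in F$ is a norm limit of functions in $\bigcup_lF_l$ that have the same values at the inputs. This gives $\mu=\inf_l\mu_l$. Each $\mu_l$ is measurable and has a measurable minimizer where it is finite [10, Theorems 14.36 and 14.37].

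Put $f_{D,t}:=t$ if $\|t\|_F\le C_{\rm mul}\,\mu(D,t)$. Otherwise, take the minimizer for the first $l$ with $\mu_l\le C_{\rm mul}\,\mu$. Such an $l$ also exists if $\mu=0$, since then $\mathcal R_D(0)=\mathcal R_D(t)$. Now a) and e) hold by construction. The other conditions follow from $\mathcal R_D(f_{D,t})=\mathcal R_D(t)$ and $f_{D,0}=0$. ∎

### 5.2 Proofs for Section 4 – Preparations

In the upper bounds, constants $c$ depend only on $a,\gamma,\beta,c_\beta$. Constants $K$ may also depend on $C_{\rm mul},C_{\rm add},m,\delta$. Both may change from line to line.

By (EN) there are finite symmetric sets $\{0\}=S_0\subset S_1\subset\dots\subset B_F$ and maps $\pi_j:B_F\to S_j$, equal to the identity on $S_j$, such that
$$
\ln|S_j|\le c\,4^{\gamma j},\qquad\|h-\pi_jh\|_\infty\le2^{-j}.
$$
The finite set $\Phi_j:=\{s-(s'+s'')/2:s,s',s''\in S_j\}$ contains both $S_j$ and $S_j-S_j$.

Fix an accuracy $r$ with
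$$
n^{-\beta/(\beta+\gamma)}\le r^2\le n^{-\beta/(3\gamma)}.\tag{2}
$$
Put $\rho_0:=r^{1-1/\beta}\ge1$ and $b:=\rho_0n^{-1/(2\gamma)}$, and define the integer $k$ by $2^{-k}\le r/\rho_0<2^{1-k}$. The first inequality in (2) is equivalent to $b^\gamma\le r^{1+\gamma}$. Therefore
$$
b\le r,\qquad 2^{\gamma k}n^{-1/2}\le cr.\tag{3}
$$
Let $c_0:=\sqrt{2c_\beta}$. By (AE) with $\lambda=r^{2/\beta}$, there is $g\in F$ with $\|g\|_F\le c_0\rho_0$ and $\|g-f^*\|_{\mathrm P}\le c_0r$. Its net approximation $g':=c_0\rho_0\,\pi_k(g/(c_0\rho_0))$ satisfies $\|g-g'\|_\infty\le c_0r$. Our *pilot* $\hat g$ is the first minimizer of $\mathcal R_D$ in an enumeration of the finite set $c_0\rho_0S_k$.

**Lemma 9.** *There is $\omega>0$ such that, for large $n$, the following hold with probability at least $1-\exp(-n^\omega)$.*

a) *$|\langle\xi,\phi\rangle_n|\le c\,2^{\gamma j}n^{-1/2}\|\phi\|_n$ for all $j\ge k$ and $\phi\in\Phi_j$.*

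b) *$\|g-f^*\|_n+\|\hat g-f^*\|_n\le cr$.*

c) *$\|h\|_{\mathrm P}\le cJ(h)$ for all $h\in F$, where $J(h):=\|h\|_n+n^{-1/(2\gamma)}\|h\|_F$.*

*Proof.* a) Given the inputs, Hoeffding's inequality bounds the probability of $|\langle\xi,\phi\rangle_n|>\tau\|\phi\|_n$ by $2e^{-n\tau^2/2}$. Take $\tau=c\,2^{\gamma j}n^{-1/2}$ with $c$ large and sum over $\phi$ and $j$. The total is at most $c\exp(-4^{\gamma k})$, and $4^{\gamma k}\ge n^{1/3}$ by (2).

b) The function $(g-f^*)^2$ is bounded by $c\rho_0^2$ and has mean at most $cr^2$. By Bernstein's inequality, $\|g-f^*\|_n\le cr$ except with probability $\exp(-nr^2/\rho_0^2)$. Here $nr^2/\rho_0^2\ge n^{1-1/(\beta+\gamma)}$. Next, $\mathcal R_D(\hat g)\le\mathcal R_D(g')$, part a) and (3) give
$$
\|\hat g-f^*\|_n^2\le\|g'-f^*\|_n^2+2\langle\xi,\hat g-g'\rangle_n\le cr^2+cr\|\hat g-f^*\|_n .
$$
Solving this inequality proves b).

c) This is a localization argument of the type used in [9, 12]. Let $u:=c_1n^{-1/(2\gamma)}$ and define
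$$
H:=\{h\in B_F:\|h\|_{\mathrm P}\le u\},\qquad \Delta:=\sup_{h\in H}\bigl|\|h\|_n^2-\|h\|_{\mathrm P}^2\bigr|,\qquad\hat u:=\sqrt{u^2+\Delta}.
$$
For $h,h'\in H$ we have $\|h^2-h'^2\|_n\le2\hat u\|h-h'\|_\infty$. So the $\|\cdot\|_n$-covering numbers $\mathcal N(s)$ of $\{h^2:h\in H\}$ satisfy $\ln\mathcal N(s)\le c(\hat u/s)^{2\gamma}$. By the truncated Dudley bound [12], the Rademacher average of this class is at most
$$
c\Bigl(\tau+n^{-1/2}\int_\tau^\infty\sqrt{\ln\mathcal N(s)}\,ds\Bigr),\qquad\tau>0.
$$
Choose $\tau=\hat un^{-1/(2\gamma)}$. Since $\gamma>1$, symmetrization yields $\mathbb E\Delta\le cn^{-1/(2\gamma)}\sqrt{u^2+\mathbb E\Delta}$. Hence $\mathbb E\Delta\le u^2/8$ if $c_1$ is large.

The functions $h^2$ are bounded by $1$ and have variance at most $u^2$. Talagrand's inequality [2, Theorem 12.5] therefore gives $\Delta\le2\mathbb E\Delta+c(u\sqrt{\tau/n}+\tau/n)$ with probability at least $1-e^{-\tau}$. Taking $\tau$ to be a small multiple of $nu^2=c_1^2n^{1-1/\gamma}$, we get $\Delta\le3u^2/4$. If $h\in B_F$ and $\|h\|_{\mathrm P}>u$, scaling $h$ down to $\|h\|_{\mathrm P}=u$ now shows $\|h\|_n\ge\|h\|_{\mathrm P}/2$. Homogeneity completes the proof. ∎

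In the upper bounds we work on the event of Lemma 9. Since $J(\hat g-g)\le cr$ by b) and (3), part c) gives
$$
\|f-f^*\|_{\mathrm P}\le c\bigl(J(f-\hat g)+r\bigr),\qquad f\in F.\tag{4}
$$
The right-hand side depends only on the data. It therefore suffices to show that *some* predictor of the method satisfies $J(f_{D,t}-\hat g)\le Kr$. Aumann's selection principle [13, Lemma A.3.18] then selects such a $t_D$ measurably, without reference to $\mathrm P$. If there is none, $t_D$ is set to a fixed value.

For $\rho=K_1\rho_0$, where $K_1\ge1$ is a constant chosen later, define
$$
G(u):=\sup\{2\langle y-\hat g,h\rangle_n:\|h\|_F\le\rho,\ \|h\|_n\le u\},\qquad \Psi(s):=\sup_{u\ge0}\bigl(G(u)-su^2\bigr).
$$
The function $G$ is nonnegative and nondecreasing, and $G(u)/u$ is nonincreasing. Its relevance comes from the identity
$$
\mathcal R_D(\hat g)-\mathcal R_D(\hat g+h)=2\langle y-\hat g,h\rangle_n-\|h\|_n^2.\tag{5}
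$$
The next lemma is the source of the number $2$.

**Lemma 10.** *For all $u\ge0$ and $0<v\le r$,*
$$
G(u)\le2G(v)+K\bigl(ru+r^2+b^\gamma v^{1-\gamma}\bigr),\tag{6}
$$
*where $K$ depends on $K_1$. In particular,*
$$
G(u)\le K(ru+r^2+b).\tag{7}
$$

*Proof.* Let $h\in B_F$ with $\rho\|h\|_n\le u$. Let $j\ge k$ be minimal with $\rho2^{-j}\le v$. Then $2^j\le K\rho_0/v$. The function $\rho(h-\pi_jh)/2$ is feasible in the definition of $G(v)$, so
$$
2\langle y-\hat g,\rho h\rangle_n\le2G(v)+2\rho\langle f^*-\hat g,\pi_jh\rangle_n+2\rho\langle\xi,\pi_jh\rangle_n .
$$
The middle term is at most $cr(u+r)$. For the last term, write $\pi_jh=\pi_kh+\sum_{i=k+1}^j(\pi_ih-\pi_{i-1}h)$. Lemma 9 a) and (3) bound it by
$$
Kr(u+r)+c\rho n^{-1/2}\sum_{i\le j}2^{(\gamma-1)i}\le Kr(u+r)+Kb^\gamma v^{1-\gamma}.
$$
This proves (6). For (7), take $v=b$ and use $G(b)\le2\|y-\hat g\|_nb\le cb$. ∎

### 5.3 Proofs for Section 4 – Upper bounds

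The following lemma is deterministic. Admissibility refers to the constants $(C_{\rm mul},0)$.

**Lemma 11.** *Let $1<C<C_{\rm mul}$, and let $\theta\in(0,1/3]$ satisfy $C+\theta\le C_{\rm mul}(1-\theta)$. Assume $\|\hat g\|_F\le\theta\rho$. Put*
$$
Q:=\max\{1,G(r)/r^2\},\qquad s_j:=Q^{2^j-1}.
$$

a) *There is an admissible $f$ with $\|f-\hat g\|_F\le\rho$ and $\|f-\hat g\|_n\le Qr$.*

b) *For every $m\ge0$, either there is an admissible $f$ with $\|f-\hat g\|_F\le Cs_m\rho$ and $\|f-\hat g\|_n\le Cr$, or*
$$
G(r/s_m)\le C^{-m-1}\Psi(1)+(m+1)Cr^2.\tag{8}
$$

*Proof.* a) In the closed set $\{\mathcal R_D\le\mathcal R_D(\hat g)\}$, choose $f$ whose norm is at most $\min\{C_{\rm mul},2\}$ times the infimum of the norm over this set. If that infimum is zero, take $f=0$. Then $f$ is admissible and $\|f-\hat g\|_F\le3\theta\rho\le\rho$. By (5), $u:=\|f-\hat g\|_n$ satisfies
$$
u^2\le G(u)\le\max\{1,u/r\}Qr^2.
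$$
Hence $u\le Qr$.

b) Put $v_j:=r/s_j$. Suppose first that $CG(v_j)-C^2r^2>\Psi(s_j)$ for some $j\le m$. Choose $h$, feasible for $G(v_j)$, with $2C\langle y-\hat g,h\rangle_n-C^2r^2>\Psi(s_j)$, and set $f:=\hat g+Cs_jh$. This function satisfies both required bounds. By (5) and $s_j\ge1$,
$$
\mathcal R_D(\hat g)-\mathcal R_D(f)>s_j\Psi(s_j).
$$
Again by (5), every $f'$ with $\|f'-\hat g\|_F\le s_j\rho$ has $\mathcal R_D(\hat g)-\mathcal R_D(f')\le s_j\Psi(s_j)$. So every $f'$ with the same empirical risk as $f$ has $\|f'\|_F\ge(1-\theta)s_j\rho$. Since $\|f\|_F\le(C+\theta)s_j\rho$, the function $f$ is admissible.

In the remaining case,
$$
G(v_j)\le\Psi(s_j)/C+Cr^2,\qquad j=0,\dots,m.\tag{9}
$$
We have $s_{j+1}v_j^2=Qr^2\ge G(v_j)$. For $u\ge v_j$ it follows that $G(u)\le(u/v_j)G(v_j)\le s_{j+1}u^2$. For $u\le v_j$ we have $G(u)\le G(v_j)$. Consequently $\Psi(s_{j+1})\le G(v_j)$. Inserting this in (9) and iterating from $s_0=1$ gives (8). ∎

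*Proof of Theorem 3.* Choose $C\in(2^{1/(m+1)},C_{\rm mul})$, then $\theta$ as in Lemma 11, and $K_1:=\max\{1,c_0/\theta\}$. Let $M:=2^m-1$ and $\kappa:=\max\{1+1/\gamma,\,2-2^{-m}\}$. For a small constant $\varepsilon\in(0,1]$, put
$$
r^2:=\varepsilon^{-2\gamma\alpha_m}n^{-\alpha_m}.
$$
Then (2) holds for large $n$. Since $\kappa-1+1/\beta=1/(\gamma\alpha_m)$, we have $b=\varepsilon r^\kappa$. Thus
$$
b^\gamma\le\varepsilon^\gamma r^{1+\gamma},\qquad b^{M+1}\le\varepsilon r^{2M+1}.\tag{10}
$$
Until $\varepsilon$ is fixed, no constant depends on it. By (7) and (10),
$$
Q\le K\max\{1,b/r^2\},\qquad s_m=Q^M\le Kr/b.\tag{11}
$$
In the first alternative of Lemma 11 b), we obtain an admissible $f$ with $J(f-\hat g)\le Cr+Ks_mb\le Kr$, as required.

Otherwise (8) holds. Apply (6) with $v=r/s_m$, subtract $u^2$, and take the supremum over $u$. This gives
$$
\Psi(1)\le2C^{-m-1}\Psi(1)+K\bigl(r^2+b^\gamma r^{1-\gamma}Q^{M(\gamma-1)}\bigr).
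$$
Since $C^{m+1}>2$, the first term can be absorbed into the left-hand side. Moreover, $Q\le1+\Psi(1)/r^2$. With $\nu:=M(\gamma-1)-1$ we get
$$
Q\le K+K\bigl(b^\gamma r^{-1-\gamma}Q^\nu\bigr)Q .
$$
If $\nu\le0$, the bracket is at most $\varepsilon^\gamma$. If $\nu>0$, then (11) and (10) bound it by
$$
K\max\Bigl\{\frac{b^\gamma}{r^{1+\gamma}},\ \Bigl(\frac{b^{M+1}}{r^{2M+1}}\Bigr)^{\gamma-1}\Bigr\}\le K\varepsilon^{\gamma-1}.
$$
So $Q\le K$ once $\varepsilon$ is fixed small enough. Lemma 11 a) now gives an admissible $f$ with $J(f-\hat g)\le Qr+K_1b\le Kr$. In both alternatives, (4) finishes the proof. ∎

*Proof of Proposition 6.* Put $r^2:=n^{-\alpha_\infty}$, so that $b=r^2$. Since $0\in S_k$, we have $\mathcal R_D(\hat g)\le\mathcal R_D(0)\le\mathcal R_D(f_{D,t_0})$. Consider the level
$$
\min\{\mathcal R_D(\hat g)+r^2,\ \mathcal R_D(f_{D,t_0})\}.
$$
By b)–d) of Definition 1, it is the empirical risk of some $f_{D,t}$. It is also the empirical risk of a point on the segment from $\hat g$ to $f_{D,t_0}$. Hence (1) gives $\|f_{D,t}-\hat g\|_F\le K_1\rho_0$ for a suitable $K_1$. By (5) and (7), $u:=\|f_{D,t}-\hat g\|_n$ satisfies $u^2\le G(u)+r^2\le K(ru+r^2)$. So $J(f_{D,t}-\hat g)\le Kr$, and (4) applies. ∎

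*Proof of Theorem 7.* Put $r^2:=n^{-\alpha_0}$. Choose $C\in(1,C_{\rm mul})$, and choose $\theta$ and $K_1$ as for Theorem 3. Let $j\ge k$ be minimal with $\rho2^{-j}\le r$. Then $\ln|S_j|\le Knr^2$. For $s\in\rho S_j$ define
$$
\psi_s(\xi):=\sup\{\langle\xi,h-s\rangle_n:\|h\|_F\le\rho,\ \|h-s\|_n\le r\}.
$$
Averaging feasible points gives $\psi_s+\psi_{-s}\le2\psi_0$. Also $\psi_{-s}(\xi)=\psi_s(-\xi)$. Given the inputs, symmetry of the noise therefore implies $\mathbb E\psi_s\le\mathbb E\psi_0$.

Each $\psi_s$ is a convex, $r/\sqrt n$-Lipschitz function of independent bounded variables. By Talagrand's convex concentration inequality [2, Theorem 7.12], it deviates from its mean by more than $\tau$ with probability at most $c\exp(-n\tau^2/(cr^2))$. Thus, except with probability $e^{-nr^2}$, we have $\psi_s\le\psi_0+Kr^2$ for all $s$.

If $h$ is feasible for $G(u)$ and $s$ is its net point, Lemma 9 a) then gives
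$$
\langle\xi,h\rangle_n\le\langle\xi,s\rangle_n+\psi_s\le\psi_0+Kr(u+r).
$$
By Lemma 9 b), it follows that $G(u)\le G(r)+Kr(u+r)$, and hence $\Psi(1)\le G(r)+Kr^2$.

Apply Lemma 11 b) with $m=0$. The first alternative gives $J(f-\hat g)\le Kr$. The second gives $\Psi(1)\le\Psi(1)/C+Kr^2$. Then $Q\le K$, and Lemma 11 a) gives the same bound. Conclude by (4). ∎

### 5.4 Proofs for Section 4 – Lower bounds

*Proof of Theorem 4.* Put $q:=2^{1/m}$ and $\lambda_j:=q^{1-j}$, so that $\lambda_1=1$ and $\lambda_{m+1}=1/2$. Since $C_{\rm mul}<q$, we can choose $\eta\in(0,1/12]$ with
$$
C_{\rm mul}(1/q+14\eta)+2\eta^2C_{\rm add}<1.\tag{12}
$$

**The space.** For $N=2,4,8,\dots$ define
$$
r:=N^{-\alpha_m'/2},\qquad d:=N^{-1/(2\gamma)},\qquad Q:=r^{-2^{-m}},\qquad \rho_j:=r^{1-1/\beta}Q^{2^j-1}.
$$
Put $a_j:=\eta^2r/\rho_{j-1}$ for $1\le j\le m$, and $a_0:=a_1$. Substitution gives
$$
\rho_0d=Qr^2,\qquad\rho_md=r,\qquad\rho_ja_j^2=\eta^4d\quad(1\le j\le m).\tag{13}
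$$
Let $X_N$ consist of the points $0,\dots,m$, with indicator functions $\mathbf 1_0,\dots,\mathbf 1_m$, and a set $\Omega$ of $N$ further points. Put
$$
A:=\Bigl\{v\in[0,1]^\Omega:\sum_xv_x\le\eta^2N\Bigr\}.
$$
Let $F_N$ be $\mathbb R^{X_N}$, with unit ball the absolutely convex hull of
$$
\{a_0\mathbf 1_0\}\ \cup\ \bigcup_{j=1}^m\bigl(a_j\mathbf 1_j+\lambda_jd\,A\bigr).
$$
Let $F$ be the $\ell_1$-sum of the spaces $F_N$, defined on the disjoint union of the sets $X_N$.

Then $F$ is a separable RKBS with $\|\cdot\|_\infty\le\|\cdot\|_F$. Its unit ball lies in a box. For each dyadic $N$, this box has $N$ half-widths equal to $N^{-1/(2\gamma)}$ and $m+1$ half-widths at most $N^{-\alpha_m'/2}$. Sum $\ln(2\sigma/\tau)$ over all half-widths $\sigma>\tau$. This bounds the logarithm of the covering number at a small scale $\tau$ by $O(\tau^{-2\gamma})+O(\ln^2(1/\tau))$. So (EN) holds.

**The distribution.** Given $n$, choose $N\le n<2N$. With probability $1/2$ each, draw $x$ uniformly from $\{0,\dots,m\}$ or from $\Omega$. On $\{0,\dots,m\}$, the label is $r\mathbf 1_0(x)$. On $\Omega$, it is $1-\eta^2$ with probability $\eta^2$, and $-\eta^2$ otherwise.

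Thus $f^*=r\mathbf 1_0$ and $\|f^*\|_F=\rho_0/\eta^2$. Comparing with $f^*$ and with $0$ bounds the infimum in (AE) by $\eta^{-4}\min\{\lambda\rho_0^2,r^2\}\le\eta^{-4}\lambda^\beta$.

**The sample.** For $x\in\Omega$ let
$$
w_x:=\tfrac1n|\{i:x_i=x\}|,\qquad Z_x:=\tfrac1n\sum_{i:x_i=x}y_i.
$$
On $\mathbb R^\Omega$ we use the Euclidean norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. We have $\mathbb E|w|^2\le3/(4N)$, and the number of pairs of coinciding inputs in $\Omega$ has variance $O(n)$. By Chebyshev's inequality, with probability tending to one, $|w|^2\le1/N$ and at least $\eta^2n/3$ labels on $\Omega$ are positive. We work on this event and take $N$ large.

For $v\in A$ we have $\langle w,v\rangle\le|w||v|\le\eta$. The indicator of the locations of $\lceil\eta^2n/3\rceil$ positive labels belongs to $A$. Therefore
$$
W:=\max_{v\in A}2\langle Z,v\rangle\ge\tfrac23\eta^2-2\eta^3\ge\tfrac12\eta^2,\qquad\max_{v\in A}2\langle-Z,v\rangle\le2\eta^3\le4\eta W.\tag{14}
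$$
Let $v^*\in A$ attain $W$. If $f$ has restriction $v$ to $\Omega$, its gain in empirical risk is
$$
\Gamma(f):=\mathcal R_D(f^*)-\mathcal R_D(f)=2\langle Z,v\rangle-\|f-f^*\|_n^2.
$$

**No accurate function is admissible.** Put $\varepsilon:=\eta^6/(100m^2)$, and suppose that $\|f^{\rm c}-f^*\|_{\mathrm P_n}\le\varepsilon r$. Since $r$ is small, clipping is inactive at $0,\dots,m$, and
$$
|f(i)-f^*(i)|\le\eta^3r/m,\qquad i=0,\dots,m.\tag{15}
$$
Let $\rho\le\|f\|_F$ be the norm of the component of $f$ in $F_N$. Then $\rho\ge|f(0)|/a_0\ge\rho_0/(2\eta^2)$. In particular, $\rho\ge\rho_0$ and $C_{\rm add}\le2\eta^2C_{\rm add}\rho$. Also $\|v\|_\infty\le\rho d$.

We will find $f'$ with
$$
\Gamma(f')=\Gamma(f),\qquad\|f'\|_F\le\bar s:=(1/q+14\eta)\rho.\tag{16}
$$
By (12), $f$ is then not admissible. Since $r^2\ge n^{-\alpha_m'}$, this proves the theorem with $c=\varepsilon^2$.

*Case 1: $\rho\le\rho_m$.* Choose $j\in\{1,\dots,m\}$ with $\rho_{j-1}\le\rho\le\rho_j$. On $X_N$ we can write
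$$
f=\mu_0a_0\mathbf 1_0+\sum_{i=1}^m\Bigl(\mu_i^+(a_i\mathbf 1_i+\lambda_idv_i^+)-\mu_i^-(a_i\mathbf 1_i+\lambda_idv_i^-)\Bigr),
$$
where $v_i^\pm\in A$, $\mu_i^\pm\ge0$, and $|\mu_0|+\sum_i(\mu_i^++\mu_i^-)\le\rho$.

For $i\le j$, (15) gives $|\mu_i^+-\mu_i^-|=|f(i)|/a_i\le\eta\rho/m$. Hence
$$
\lambda_i\max\{\mu_i^+,\mu_i^-\}\le\tfrac12(\mu_i^++\mu_i^-)+\eta\rho/m .
$$
For $i>j$ we have $\lambda_i\le\lambda_{j+1}$. Since $1/2\le\lambda_{j+1}$, (14) yields
$$
|2\langle Z,v\rangle|\le dW\sum_i\lambda_i\bigl(\max\{\mu_i^+,\mu_i^-\}+4\eta(\mu_i^++\mu_i^-)\bigr)\le\rho dW(\lambda_{j+1}+5\eta).
$$
As $N\to\infty$, we have $Q\to\infty$ and $r\to0$. So (13) and (14) give
$$
\|f-f^*\|_n^2\le r^2+\rho^2d^2\le\rho d(1/Q+r)\le\eta\rho dW/2 .
$$
Therefore $|\Gamma(f)|\le\rho dW(\lambda_{j+1}+6\eta)$.

Now put $h:=a_j\mathbf 1_j+\lambda_jdv^*$, so that $\|h\|_F\le1$. By (13) and (14), $\rho a_j^2\le2\eta^2dW$. For $|s|\le\rho$ it follows that
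$$
|\Gamma(sh)-s\lambda_jdW|\le r^2+\rho^2d^2+\rho^2a_j^2\le\eta\rho dW.
$$
We have $\bar s\le\rho$ and $\bar s\lambda_j\ge\rho(\lambda_{j+1}+7\eta)$. Hence $\Gamma(-\bar sh)\le\Gamma(f)\le\Gamma(\bar sh)$, and the intermediate value theorem gives (16).

*Case 2: $\rho>\rho_m$.* Put $\tau:=\rho d>r$. We have
$$
|Z|\le|w|\le N^{-1/2},\qquad |v^{\rm c}|\le\sqrt{2N}\,\varepsilon r,\qquad |v|\le\max\{1,\tau\}|v^{\rm c}|.
$$
Clipping does not increase the empirical risk, so $\Gamma(f)\le2|Z||v^{\rm c}|\le3\varepsilon r$. In the other direction,
$$
-\Gamma(f)\le2|Z||v|+\tau|w||v|+r^2\le6\varepsilon r\max\{1,\tau\}^2 .
$$
The Cauchy–Schwarz inequality gives $W\le2\|v^*\|_n$. Using (14), we obtain
$$
\Gamma(\eta rv^*)\ge\eta^3r/2-2r^2\ge3\varepsilon r
$$
and
$$
-\Gamma(-\eta\tau v^*)\ge\eta^3\tau/2+\eta^6\tau^2/16\ge6\varepsilon r\max\{1,\tau\}^2 .
$$
So $\Gamma(sv^*)=\Gamma(f)$ for some $|s|\le\eta\tau$. Finally, $dv^*/2$ is the midpoint of $a_1\mathbf 1_1+dv^*$ and $-a_1\mathbf 1_1$, both of which lie in $B_F$. Hence $\|sv^*\|_F\le2\eta\rho\le\bar s$, which is (16). ∎

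*Proof of Corollary 5.* By Theorems 3 and 4, it remains to recall why no learning method improves on $\alpha_0$. Take the $\ell_1$-sum, over dyadic $N$, of the spaces with unit balls $N^{-1/(2\gamma)}[-1,1]^N$. As above, it satisfies (EN).

Let the inputs be uniform on one block. Let the labels take the values $\pm1$, with $f^*\in\{-r,r\}^N$, where $r=N^{-\beta/(2\gamma)}$ and $N\asymp nr^2$. Then $\|f^*\|_F=r^{1-1/\beta}$, so (AE) holds, and $r^2\asymp n^{-\alpha_0}$. Changing one sign changes the law of $D$ by a bounded Kullback–Leibler divergence. By Assouad's lemma [14, Theorem 2.12], every method has, for some $f^*$, an expected fraction of wrong signs that is bounded away from zero. Its excess risk is then at least $cr^2$ with probability bounded away from zero.

The formula for $C^*$ follows because $\alpha_m=\alpha_0$ exactly when $2^m\le\gamma/(\gamma-1)$. ∎

### 5.5 Proofs for Section 4 – Theorem 8

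*Proof of Theorem 8.* Write $\operatorname{aco}$ for the absolutely convex hull. Put $\delta_j:=\delta/(4j^2)$ and
$$
U:=\operatorname{aco}\{h-\pi_jh:h\in B_F,\ j\ge0\},\qquad V_j:=\operatorname{aco}\{\pi_jh-\pi_{j-1}h:h\in B_F\}.
$$
Let $B'$ be the closure in $F$ of
$$
B'':=\bigcup_{l\ge1}\Bigl(U+\sum_{j=1}^l\delta_jV_j\Bigr).
$$
We have $B_F\subset U\subset2B_F$, $V_j\subset2B_F$, and $2\sum_j\delta_j\le\delta$. So $B'$ is absolutely convex and $B_F\subset B'\subset(2+\delta)B_F$.

Use the notation of Section 5.2 with $r^2=n^{-\alpha_0}$. We first show that
$$
\langle\xi,\phi\rangle_n\le cr\bigl(\|\phi\|_n+k2^{-k}\bigr),\qquad\phi\in\operatorname{conv}S_k.\tag{17}
$$
Put $\ell(h):=\langle\xi,\pi_kh\rangle_n$. For $h,h'\in B_F$, the function $\pi_k(\frac{h+h'}2)-\frac12(\pi_kh+\pi_kh')$ lies in $\Phi_k$ and has supremum norm at most $2^{1-k}$. By Lemma 9 a) and (3),
$$
\tfrac12\bigl(\ell(h)+\ell(h')\bigr)\le\ell\bigl(\tfrac{h+h'}2\bigr)+cr2^{-k}.
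$$
Iterate this along a binary tree of depth $2k$. For the mean $\bar\phi$ of any $4^k$ points of $S_k$, we get
$$
\langle\xi,\bar\phi\rangle_n\le\ell(\bar\phi)+ckr2^{-k}\le cr\bigl(\|\bar\phi\|_n+k2^{-k}\bigr).
$$
Now draw these points independently from a distribution on $S_k$ with mean $\phi$. Then $\mathbb E\bar\phi=\phi$ and $\mathbb E\|\bar\phi\|_n\le\|\phi\|_n+2^{-k}$. Taking expectations proves (17).

Set $R:=R_n:=c_0\rho_0/\delta_k$, so that $R2^{-k}\le Kk^2r$. By continuity, it suffices to treat $f\in RB''$ with optimization error at most $2/n$. In a representation of $f$, replace each term $h-\pi_jh$ by $h-\pi_{\max\{j,k\}}h$, and delete the summands from $V_1,\dots,V_k$. Call the result $\tilde f$. Then
$$
\|\tilde f\|_\infty\le2R2^{-k},\qquad f-\tilde f\in3R\operatorname{conv}S_k .
$$
Telescoping $\pi_k$ shows that $g'\in R\delta_k\sum_{j\le k}V_j\subset R\sum_{j\le k}\delta_jV_j$. These are exactly the summands we deleted, so $g'+\tilde f\in RB'$.

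Put $\phi:=f-\tilde f-g'\in4R\operatorname{conv}S_k$. Comparing the empirical risks of $f$ and $g'+\tilde f$, and using (17), gives
$$
\|f-f^*\|_n^2\le\|g'+\tilde f-f^*\|_n^2+2\langle\xi,\phi\rangle_n+2/n\le Kk^4r^2+cr\|\phi\|_n .
$$
Since $\|\phi\|_n\le\|f-f^*\|_n+Kk^2r$, it follows that $\|f-f^*\|_n\le Kk^2r$. Also $n^{-1/(2\gamma)}\|f-\hat g\|_F\le Kk^2b\le Kk^2r$. Thus $J(f-\hat g)\le Kk^2r$. The claim follows from (4) and $k\le c\ln n$. ∎
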